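# Valid Labels for Doubly-censored Survival Data When the Observation Window Depends on the Record

Claude

*Autonomous unpublished manuscript*

**Abstract.** A health system sees a patient only between an entry time $L$ and an exit time $U$. Wang, Zhou, Cai and Wang (2023) estimate the survival rate $S(t)$ from the event status at $L$, at $U$ and at $t$. All three labels rely on independent censoring. We ask which labels are valid when both ends of the window depend, in an arbitrary ignorable way, on what is recorded inside it. We give a necessary and sufficient condition: an inspection time independent of the record can be drawn from the observed data exactly when it could be drawn with the complete record in hand. In particular, if every record is under observation at $t$ with probability at least $c$, then an observable thinning leaves a simple random sample with sampling probability $c$. No complete cases are needed. We deduce a stable identification result, an asymptotically normal semi-supervised estimator, and the exact finite-sample minimax risk for a known censoring mechanism. These results hold in continuous time. Identification can fail once windows may contain a single gap.

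## 1 Introduction

Electronic health records (EHR) cover only part of a life. A disease may begin before the patient enters the system or after the patient leaves, so its onset time is doubly censored. Codes, prescriptions and measurements are hidden outside the same window. They may also affect its length, since a patient who needs frequent care tends to stay under observation.

Wang et al. (2023) study age at onset of type 2 diabetes in such a cohort, with reviewed charts for 1,613 of 115,236 patients. Because both censoring times are recorded, they can form three labels: the status at entry, the status at exit, and the status at $t$ when the window contains $t$. Their SEEDS estimator combines the three under independent censoring. They leave dependence of the censoring times on covariates as an open problem.

Classical methods for doubly-censored data assume independence, either marginally (Turnbull, 1974; Gu and Zhang, 1993) or given baseline covariates (Cai and Cheng, 2004). Zhou et al. (2026) extend the semi-supervised approach to transformation models. Time-dependent covariates can be handled by inverse weighting when they are observed from a common origin (van der Laan and Robins, 1998). Under double censoring there is no such origin. The probability that a window covers $t$ depends on the record before $L$ and after $U$, so it cannot be evaluated for the patients who need to be weighted.

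The natural assumption is then coarsening at random (Heitjan and Rubin, 1991; Gill et al., 1997), with nonmonotone patterns. Weighting methods for that setting require the probability of a complete record to be bounded away from zero (Robins et al., 1994; Sun and Tchetgen Tchetgen, 2018). On an age scale this probability is typically zero. Other work concerns estimation of the full-data density (Zou et al., 2026) and the mechanisms that generate missingness at random (Robins and Gill, 1997; Mathur et al., 2026). The closest probabilistic work is on randomized stopping points in the plane (Dalang et al., 1988; Nualart, 1992). These correspond to windows that all contain one known point, which we do not assume.

In this paper we determine all the laws that an independent inspection time can have under ignorable double censoring. The criterion is the selection inequality of Artstein (1983), imposed record by record. What is new, to our knowledge, is that the selection can always be made without seeing the record outside the window. As a result, positive coverage of the single time $t$ replaces complete-case positivity, with the best possible constant.

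Section 2 constructs the labels and the estimator. Section 3 works out two examples, and Section 4 discusses limitations. The Appendix contains the proofs.

## 2 Proposed estimation method

The complete record $R$ of a patient on $[0,\tau]$ consists of baseline covariates $Z$, the event time $T$, surrogate times $T_1^*,\dots,T_q^*$, and finitely many marked covariate events. All spaces are standard Borel. For $l\le u$, the part $R[l,u]$ of the record contains:

- the baseline covariates;
- the covariate events in $[l,u]$;
- for $T$ and each $T_k^*$, its value if it lies in $[l,u]$, and otherwise the symbol "before" or "after".

We identify $R$ with $R[0,\tau]$ and write $\mathcal F_{l,u}=\sigma(R[l,u])$. The window is $W=[L,U]\subset[0,\tau]$, and a labeled patient contributes $O=(L,U,R[L,U])$. The target is $S(t)=\Pr(T\ge t)$ for $0<t<\tau$.

Let $P$ be the law of $R$, let the *mechanism* $\pi$ be the conditional law of $W$ given $R$, and let $Q_{P,\pi}$ be the law of $O$. We make two assumptions.

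**A1.** $P\ll P_0$ for a reference law $P_0$ under which, for every $s$, $\mathcal F_{0,s}$ and $\mathcal F_{s,\tau}$ are conditionally independent given $\mathcal F_{s,s}$.

**A2.** For all $l\le u$, $\Pr(W\subset[l,u]\mid R)$ is almost surely equal to a function of $R[l,u]$.

"Almost surely" and essential bounds always refer to $P_0$. Thus assumptions on $\pi$ apply to all records that are possible under $P_0$.

A1 does not require $P$ to be Markov. For example, $P_0$ may make $Z$, $T$, the surrogates and the covariate events independent, with the events forming a marked Poisson process. Then $P$ may have any density with respect to $P_0$.

A2 is coarsening at random. On a time grid, it says that the probability of each window depends only on what that window shows. It includes independent censoring. It also includes a period of care that extends in both directions from an unrecorded independent date, until a year without covariate events has been seen on each side.

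The procedure has two steps. Step 1 constructs valid labels from $\pi$. Step 2 uses unlabeled patients to estimate $\pi$ and to reduce variance.

### 2.1 Step 1: Construction of valid labels

An *inspection time* is a random element $A$ of $W\cup\{\dagger\}$, drawn from a Markov kernel that depends only on $O$. The value $\dagger$ means that the patient is not used. Otherwise the label $\{A,I(T\ge A)\}$ is observed.

Let $H$ be a measure on $[0,\tau]$ of total mass at most one. We call $A$ *valid with law $H$* if $\Pr(A\in B\mid R)=H(B)$ almost surely for every Borel set $B\subset[0,\tau]$. Such an $A$ is independent of the entire record under every $P\ll P_0$. The three labels of Wang et al. (2023) correspond to $A=L$, to $A=U$, and to $A=t$ when $t\in W$.

**Theorem 2.1.** *Under A1 and A2, a valid inspection time with law $H$ exists if and only if*

$$H(B)\le \Pr(W\cap B\neq\emptyset\mid R)\quad\text{almost surely}\tag{1}$$

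*for every finite union $B$ of intervals. Its kernel does not depend on $P$.*

Condition (1) would be necessary even if the kernel could use all of $R$. Seeing the record outside the window therefore gives no advantage.

The construction is explicit when $L$, $U$ and $H$ are supported on a finite grid, such as calendar days. Number the grid points $0,\dots,m$ and put $H_i=H(\{i\})$. Let $M_if$ be the smallest $\mathcal F_{i,m}$-measurable variable that dominates $f$ almost surely. For discrete records, $M_i$ maximizes over the possible histories before time $i$. Starting from $V_0^-\equiv0$, define

$$
\begin{aligned}
V_i(j)&=V_i^-(j)+\Pr(L=i,\ U\le j\mid R), && i-1\le j\le m,\\
D_i&=V_i(i-1)+H_i,\\
V_{i+1}^-(j)&=M_{i+1}\max\{V_i(j),D_i\}, && i\le j\le m,\ \ i<m.
\end{aligned}\tag{2}
$$

A patient becomes active at $i=L$, with provisional exit time $J_L=U$. While the patient is active at $i$:

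1. Draw $\xi_i$ uniformly from $(V_i(J_i-1),V_i(J_i)]$.
2. If $\xi_i\le D_i$, set $A=i$ and stop.
3. Otherwise let $J_{i+1}$ be the smallest $j\in\{i,\dots,J_i-1\}$ with $\xi_i\le V_{i+1}^-(j)$, or $J_i$ if there is none.
4. If $J_{i+1}=i$, set $A=\dagger$ and stop. Otherwise the patient is active at $i+1$.

The second instruction serves the earliest exits first, as in the matching rule of Glover (1967). The third is a form of artificial censoring, a device familiar from Robins and Tsiatis (1991). Here it shortens the remaining windows so that their distribution no longer depends on the past, which later entrants cannot see.

#### 2.1.1 The label at a fixed time

Let $K_t(R)=\Pr(L\le t\le U\mid R)$. Taking $H=c\delta_t$ and $w(O)=\Pr(A=t\mid O)$ gives the following.

**Corollary 2.2.** *Under A1 and A2, a weight $w(O)$ with*

$$0\le w\le I(L\le t\le U),\qquad E(w\mid R)=c\tag{3}$$

*exists for a constant $c\ge0$ if and only if $K_t(R)\ge c$ almost surely.*

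For $c>0$ it follows that $S(t)=E\{wI(T\ge t)\}/c$. The observable weight $w/c$ replaces the unobservable $I(t\in W)/K_t(R)$, and it has the same upper bound $1/c$.

#### 2.1.2 A current status label for every patient

**Corollary 2.3.** *Assume A1 and A2. Suppose that $\Pr(W\subset\Delta_1\mid R)$ and $\Pr(W\subset\Delta_2\mid R)$ are independent under $P_0$ whenever $\Delta_1,\Delta_2$ are disjoint intervals. Then there is a valid inspection time with $L\le A\le U$ almost surely and*

$$\Pr(A<s)=\operatorname{ess\,sup}\Pr(U<s\mid R).$$

The hypothesis holds for the Poisson reference law whenever the function in A2 involves only the covariate events. No positivity is needed. Both $L$ and $U$ may be associated with $T$, and yet a time between them is independent of $T$.

#### 2.1.3 Identification

The labels are built from $\pi$, so we must rule out that a different mechanism explains the data with a different survival function. Write $h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

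**Theorem 2.4.** *Let $(P,\pi)$ and $(P',\pi')$ satisfy A1 and A2 with the same $P_0$, and let $S$ and $S'$ be their survival functions. If $H$ satisfies (1) for $\pi$, then*

$$\int(S-S')^2\,dH\le 2h^2(Q_{P,\pi},Q_{P',\pi'}).$$

*In particular, if $K_t\ge c>0$ under $\pi$, then $|S(t)-S'(t)|\le(2/c)^{1/2}\,h(Q_{P,\pi},Q_{P',\pi'})$.*

No positivity is imposed on $\pi'$. The constant does not depend on the dimension of the record.

### 2.2 Step 2: Combination with the unlabeled data

Let $R^*$ and $O^*$ denote $R$ and $O$ with $T$ removed. We observe $n$ copies of $O$ and $N$ further copies of $O^*$, all independent. For the unlabeled data to carry the mechanism, we add one assumption.

**A3.** The function in A2 depends only on $R^*[l,u]$, and $T$ is independent of $R^*$ under the reference law $P_0$.

Under $P$, the window may still be associated with $T$ through the surrogates and covariates. Corollary 2.2 now applies to $R^*$, so the weight can be taken to be a function of $O^*$.

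Suppose $K_t\ge c>0$. On one half of the unlabeled data, fit a mechanism $\hat\pi$ that satisfies A2 and A3 and has coverage at least $c$. Let $\hat w$ be its weight from (3).

Put $Y=I(T\ge t)$, which is observed for labeled patients whenever $\hat w>0$. Let $\Phi=\Phi(O^*)$ be a vector of predictors. Write $\bar Y$ and $\bar\Phi$ for the $\hat w$-weighted means in the labeled sample, and $\bar\Phi_u$ for the weighted mean in the other half of the unlabeled data. Following the variance-minimization idea of Tan (2010) and Wang et al. (2023), let $\hat\gamma$ minimize

$$\hat\sigma^2(\gamma)=\frac{n\sum_{i\le n}\hat w_i^2\{Y_i-\bar Y-\gamma^{\mathsf T}(\Phi_i-\bar\Phi)\}^2}{(\sum_{i\le n}\hat w_i)^2},$$

and define

$$\widehat S(t)=\bar Y-\hat\gamma^{\mathsf T}(\bar\Phi-\bar\Phi_u).$$

The error of the weight is measured by $e_N=E_P|E(\hat w\mid R)-c|$, with $\hat w$ held fixed.

**Theorem 2.5.** *Assume A1–A3 and $K_t\ge c>0$.*

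*(a) Under Conditions C1–C3 in the Appendix, which require $e_N=o_p(n^{-1/2})$,*

$$\frac{\sqrt n\{\widehat S(t)-S(t)\}}{\hat\sigma(\hat\gamma)}\xrightarrow{d}N(0,1),\qquad \hat\sigma^2(\hat\gamma)\le\hat\sigma^2(0)\le\frac{S(t)\{1-S(t)\}}{c}+o_p(1).$$

*(b) Suppose that the windows lie on a finite grid and that $R^*$ takes finitely many values under $P_0$. Let $d$ be the number of possible values of $O^*$. Without any further model, $\hat\pi$ can be chosen so that $E(e_N^2)\le16d/N$.*

In (b), the requirement on $e_N$ follows from $N/n\to\infty$ alone. Under independent censoring with $c=\Pr(t\in W)$, (3) forces $w=I(t\in W)$. With that weight, $\bar Y$ is the supervised estimator of Wang et al. (2023), up to the convention at $L=t$.

### 2.3 The exact cost of dependent censoring

Let $r_n(c)$ be the minimax squared-error risk for $\theta\in[0,1]$ from $n$ Bernoulli$(\theta)$ variables, each independently erased with probability $1-c$. For fixed $c>0$, standard parametric theory gives $r_n(c)\sim1/(4nc)$.

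**Theorem 2.6.** *Assume A1–A3, and let $T$ have a positive density near $t$ under $P_0$. Let $\pi$ be known and put $c=\operatorname{ess\,inf}K_t$. For all $n$ and $N$,*

$$\inf_{\widetilde S}\ \sup_{P\ll P_0}E\{\widetilde S-S(t)\}^2=r_n(c).$$

The minimax risk thus depends on the mechanism through one number. It equals the minimax risk under independent censoring with coverage $c$.

## 3 Examples

Both examples use the times $1,2,3$ and the target $t=2$. A binary covariate $a$ is recorded at time 1, and a binary covariate $b$ at time 3.

**The three original labels can agree and all be biased.** Consider the following mechanism.

| Window | $[1,1]$ | $[1,2]$ | $[2,3]$ | $[3,3]$ |
|---|---|---|---|---|
| Probability given $R$ | $a/4$ | $(2-a)/4$ | $(2-b)/4$ | $b/4$ |
| Weight from (2), with $c=1/2$ | $0$ | $1/(2-a)$ | $1/(2-b)$ | $0$ |

A2 holds, and $K_2=1-(a+b)/4$ is observed for no patient. Let $a,b$ be independent fair coins, and let $T\ge2$ exactly when $a=b=0$. Then $S(2)=1/4$, whereas

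$$\Pr(T\ge2\mid L=2)=\Pr(T\ge2\mid U=2)=\Pr(T\ge2\mid 2\in W)=1/3.$$

No weighted average of these three targets removes the bias, and comparing them does not reveal it. The weights in the table satisfy $E(w\mid R)=1/2$ and recover $1/4$.

**A gap destroys identification.** Let $T\in\{1.5,2.5\}$, so that the status at times 1 and 3 says nothing about $Y=I(T\ge2)$. Observe the sets of times $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ and $\{1,2,3\}$ with respective probabilities

$$\tfrac12I(a=0),\qquad \tfrac12I(b=0),\qquad\tfrac12I(a\ne b),\qquad I(a=b=1).$$

These sum to one, and each depends only on what is observed. Time 2 is seen with probability at least $1/2$ for every record. For $|\epsilon|<1/8$, let

$$P_\epsilon(a,y,b)=\tfrac18+\epsilon(2y-1)g_{ab},\qquad g_{01}=g_{10}=1,\quad g_{00}=-1,\quad g_{11}=0.$$

The perturbation cancels in the first two patterns because $g_{00}+g_{01}=g_{00}+g_{10}=0$. It cancels in the third on summing over $y$, and it is absent from the fourth. So the observed law is free of $\epsilon$, although $S(2)=1/2+\epsilon$. Corollary 2.2 and Theorem 2.4 therefore do not follow from coarsening at random alone. They use the fact that a window is an interval.

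## 4 Discussion

Under ignorable double censoring, inequality (1) describes all valid inspection times. Coverage of $t$ bounded away from zero suffices to identify $S(t)$, and the smallest coverage determines the minimax risk. Unlabeled patients gain a second role: besides reducing variance, they supply the weights that remove censoring bias.

The results have limits. A2 excludes entry or exit driven by history that the window does not show. The construction is explicit on a grid, while in continuous time it is a subsequential limit of grid constructions. Theorem 2.6 concerns the worst case, and we do not claim that $\widehat S(t)$ is efficient at each $P$. We have not evaluated the estimator on simulated or real data.

## Appendix: Proofs

For Theorem 2.5(a), put $G=(Y,\Phi^{\mathsf T})^{\mathsf T}$. With $\hat w$ held fixed, define

$$\rho=E\hat w,\qquad \mu=(\mu_Y,\mu_\Phi^{\mathsf T})^{\mathsf T}=E(\hat wG)/\rho,\qquad \Gamma=E\{\hat w^2(G-\mu)^{\otimes2}\}/\rho^2 .$$

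- **C1.** $n\to\infty$, $N/n\to\infty$ and $e_N=o_p(n^{-1/2})$. The weight $\hat w$ is jointly measurable in $O^*$ and the data used to fit it.
- **C2.** $\Phi$ is bounded and of fixed dimension.
- **C3.** The smallest eigenvalue of $\Gamma$ exceeds a positive constant with probability tending to one.

We begin with a lemma on the conditional essential supremum; for this notion see Barron et al. (2003). Write $E_0$ for expectation under $P_0$.

**Lemma A.1.** *For bounded $f\ge0$, $M_if$ exists and is monotone in $f$. If $i\le j$ and $f$ is $\mathcal F_{0,j}$-measurable, then $M_if$ has an $\mathcal F_{i,j}$-measurable version.*

**Proof.** By Jensen's inequality, $E_0(f^p\mid\mathcal F_{i,m})^{1/p}$ increases with $p$ to a limit $g$. Markov's inequality gives

$$P_0(f>g+\epsilon\mid\mathcal F_{i,m})\le\{g/(g+\epsilon)\}^p\to0,$$

so $f\le g$. Any $\mathcal F_{i,m}$-measurable majorant of $f$ dominates every term of the sequence, and hence $g$. Thus $g=M_if$, and monotonicity follows.

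If $f_1$ and $f_2$ are bounded and measurable for $\mathcal F_{0,i}$ and $\mathcal F_{i,j}$ respectively, A1 gives

$$E_0(f_1f_2\mid\mathcal F_{i,m})=f_2E_0(f_1\mid\mathcal F_{i,i}).$$

Since $\mathcal F_{0,j}=\mathcal F_{0,i}\vee\mathcal F_{i,j}$, a monotone class argument shows that $E_0(f^p\mid\mathcal F_{i,m})$ has an $\mathcal F_{i,j}$-measurable version. So does $g$. ∎

### A.1 Proof of Theorem 2.1 on a grid

Necessity holds in general, because $A\in B$ implies $W\cap B\ne\emptyset$. Assume (1).

Let $C_{ij}=\Pr(W\subset[i,j]\mid R)$, with $C_{ij}=0$ for $i>j$. By A2,

$$\pi_{ij}:=\Pr(W=[i,j]\mid R)=C_{ij}-C_{i+1,j}-C_{i,j-1}+C_{i+1,j-1}$$

is $\mathcal F_{i,j}$-measurable. In particular, $\Pr(L\le i\mid R)=1-\sum_{i<l\le u}\pi_{lu}$ is $\mathcal F_{i+1,m}$-measurable for $i<m$.

*The procedure uses only $O$.* By Lemma A.1 and induction on $i$, both $V_i^-(j)$ and $V_i(j)$ are nondecreasing in $j$ and $\mathcal F_{i,\max(i,j)}$-measurable. Hence $D_i$ is $\mathcal F_{i,i}$-measurable. Fix such versions.

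An active patient has $L\le i\le J_i\le U$. The instructions use only $D_i$, the values $V_i(j)$ for $j\le J_i$, and the values $V_{i+1}^-(j)$ for $i\le j<J_i$. All of these are functions of $R[L,U]$. Also $A\in W\cup\{\dagger\}$. If the interval for $\xi_i$ is empty, set $A=\dagger$; the calculation below shows that this has probability zero.

*Enough mass is available.* We claim that, for $i-1\le j\le m$ and $B\subset\{j+1,\dots,m\}$,

$$V_i^-(j)+H(B)+\Pr(L\ge i,\ W\cap B=\emptyset\mid R)\le1.\tag{4}$$

For $i=0$ this is (1). Suppose it holds at $i<m$. Fix $j\ge i$ and $B\subset\{j+1,\dots,m\}$, and put

$$F=1-H(B)-\Pr(L\ge i+1,\ W\cap B=\emptyset\mid R).$$

A window with $L=i$ and $U\le j$ misses $B$, so (4) gives $V_i(j)\le F$. A window with $L=i$ meets $B\cup\{i\}$, so (4) applied to $i-1$ and $B\cup\{i\}$, in place of $j$ and $B$, gives $D_i\le F$. Since $F$ is $\mathcal F_{i+1,m}$-measurable, minimality of $M_{i+1}$ yields $V_{i+1}^-(j)\le F$. This is (4) at $i+1$.

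Taking $j=i-1$ and $B=\{i\}$ in (4) gives $D_i\le\Pr(L\le i\mid R)$. The operator $M_{i+1}$ leaves $\Pr(L\le i\mid R)$ unchanged. Induction in (2) therefore shows that

$$D_i\le V_i(m)=\Pr(L\le i\mid R),\qquad V_{i+1}^-(m)=V_i(m).\tag{5}$$

*The law of $A$ is $H$.* We show by induction that

$$\Pr(\text{active at }i,\ J_i=j\mid R)=V_i(j)-V_i(j-1),\qquad i\le j\le m.\tag{6}$$

For $i=0$, both sides equal $\pi_{0j}$. Suppose (6) holds at $i$. Given $R$, the law of $\xi_i$ restricted to the event of being active is then Lebesgue measure on $(V_i(i-1),V_i(m)]$. By (5),

$$\Pr(A=i\mid R)=D_i-V_i(i-1)=H_i.\tag{7}$$

Now let $i<m$. Since $\xi_i\le V_i(J_i)\le V_{i+1}^-(J_i)$, the third instruction amounts to

$$J_{i+1}=\min\{j\ge i:\xi_i\le V_{i+1}^-(j)\}.$$

For $j\ge i+1$, the interval $(V_{i+1}^-(j-1),V_{i+1}^-(j)]$ lies in $(D_i,V_i(m)]$, by (2) and (5). The conditional probability of continuing with $J_{i+1}=j$ is therefore the length of this interval. Adding the probability $\pi_{i+1,j}$ of entering at $i+1$ with exit time $j$ proves (6) at $i+1$. Hence (7) holds for every $i$. ∎

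### A.2 Proof of Theorem 2.1 in continuous time

Use the nested grids $s_i=i\tau2^{-k}$. Let $W_k$ be the smallest grid interval containing $W$. For a grid interval $\Delta$, the events $W_k\subset\Delta$ and $W\subset\Delta$ coincide. So $W_k$ satisfies A2 on the grid.

Let $H^k$ move the mass of each cell $(s_{i-1},s_i]$ to $s_i$, leaving the mass at $0$ in place. If $W$ meets a cell, then $W_k$ contains its right endpoint. Thus (1), applied to unions of cells, implies (1) for $(W_k,H^k)$. Section A.1 provides a kernel $\kappa_k(\cdot\mid W_k,R[W_k])$ whose output $A_k$ is valid with law $H^k$.

The sets $W_k\setminus W$ decrease to the empty set, and each record contains finitely many event times. Consequently,

$$R[W_k]=R[W]\quad\text{for all sufficiently large }k.\tag{8}$$

Draw from $\kappa_k(\cdot\mid W_k,R[W])$ and, unless the result is $\dagger$, move it to the nearest point of $W$. This defines an inspection time $\tilde A_k$ based on $O$. By (8), it can be coupled with $A_k$ so that, with probability tending to one, either both equal $\dagger$ or $|\tilde A_k-A_k|\le\tau2^{-k}$.

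Let $\mathcal E=[0,\tau]\cup\{\dagger\}$, with $\dagger$ isolated, and extend $H$ to a probability measure on $\mathcal E$. For bounded $f$ and continuous $\varphi$, the coupling gives

$$E_0\{f(R)\varphi(\tilde A_k)\}\to E_0f(R)\int\varphi\,dH.\tag{9}$$

We now use compactness of Young measures (Valadier, 1990). It states that every sequence of Markov kernels from a standard Borel probability space to a compact metric space has a subsequence converging to a Markov kernel, in the following sense. If $A$ is drawn from the limit, then

$$E_0\psi(O,\tilde A_k)\to E_0\psi(O,A)$$

along the subsequence, for each bounded $\psi$ that is measurable in its first argument and continuous in its second.

Taking $\psi(O,a)=\operatorname{dist}(a,W)$, with value $0$ at $\dagger$, shows that $A\in W\cup\{\dagger\}$ almost surely. On the exceptional null set of values of $O$, redefine $A=\dagger$. Taking $\psi(O,a)=E_0\{f(R)\mid O\}\varphi(a)$ and using (9) shows that $A$ is independent of $R$ with law $H$. The construction involves only $P_0$, $\pi$ and $H$. ∎

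### A.3 Proof of Corollary 2.3

For an interval $\Delta$, put $v(\Delta)=\operatorname{ess\,sup}\Pr(W\subset\Delta\mid R)$. The function $s\mapsto v([0,s))$ is nondecreasing and left-continuous. It vanishes at $0$ and equals one for $s>\tau$. Hence $H([0,s))=v([0,s))$ defines a probability measure on $[0,\tau]$.

Essential suprema of independent variables add, so

$$v([0,a))+v([a,b))\le v([0,b)).$$

Thus $v([a,b))\le H([a,b))$. Approximating closed intervals from outside, and then arbitrary intervals from inside, gives $v(\Delta)\le H(\Delta)$ for every interval $\Delta$.

Let $B$ be a finite union of intervals, and let $\Delta_1,\dots,\Delta_r$ be the components of its complement. Since $W$ is connected,

$$\Pr(W\cap B=\emptyset\mid R)=\sum_j\Pr(W\subset\Delta_j\mid R)\le\sum_jH(\Delta_j)=1-H(B).$$

This is (1), and Theorem 2.1 applies. ∎

### A.4 Proof of Theorem 2.4

We first prove a quantitative form of the uniqueness of the factorization under coarsening at random (Gill et al., 1997):

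$$\max\{h^2(Q_{P,\pi},Q_{P',\pi}),\ h^2(Q_{P,\pi},Q_{P,\pi'})\}\le2h^2(Q_{P,\pi},Q_{P',\pi'}).\tag{10}$$

On a grid, let $\lambda$ be the measure whose restriction to $\{W=[i,j]\}$ is the $P_0$-law of $R[i,j]$. Then $Q_{P,\pi}$ has $\lambda$-density $p_{ij}\pi_{ij}$, where $p_{ij}=E_0(dP/dP_0\mid\mathcal F_{i,j})$.

Write $x,x',y,y'$ for the square roots of $p,p',\pi,\pi'$. All four products $p\pi$, $p'\pi$, $p\pi'$ and $p'\pi'$ integrate to one. Hence

$$\int(xy'-x'y)^2d\lambda=2-2\int xx'yy'\,d\lambda=\int(xy-x'y')^2d\lambda=h^2(Q_{P,\pi},Q_{P',\pi'}).$$

Pointwise,

$$(xy'-x'y)^2+(xy-x'y')^2=(x^2+x'^2)(y^2+y'^2)-4xx'yy'.$$

Since $2yy'\le y^2+y'^2$, the right side is at least $(x-x')^2y^2$. By symmetry it is also at least $x^2(y-y')^2$. Integration proves (10) on a grid.

In continuous time, apply this to $(W_k,R[W_k])$. By (8), under each of the four laws, its distribution differs from that of $(W_k,R[W])$ by $o(1)$ in total variation. The $\sigma$-fields generated by $(W_k,R[W])$ increase to $\sigma(O)$. By martingale convergence, the corresponding Hellinger distances converge to those for $O$. This proves (10) in general.

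Now draw $A$ by Theorem 2.1, using the kernel for $\pi$. Under both $Q_{P,\pi}$ and $Q_{P',\pi}$ it has law $H$. Given $A=a$, the label is Bernoulli with mean $S(a)$ or $S'(a)$, respectively. A Markov kernel cannot increase $h$, and $h$ dominates total variation. Therefore

$$h^2(Q_{P,\pi},Q_{P',\pi})\ge\int h^2\{\operatorname{Ber}S(a),\operatorname{Ber}S'(a)\}\,dH(a)\ge\int(S-S')^2dH.$$

Combining this with (10) completes the proof. ∎

### A.5 Proof of Theorem 2.5

(a) Condition on the data used to fit $\hat w$. By passing to subsequences, we may assume that $\sqrt n\,e_N\to0$ and that the bound in C3 holds. We have $|\rho-c|\le e_N$ and

$$|\mu_Y-S(t)|=\rho^{-1}\big|E[\{E(\hat w\mid R)-c\}\{Y-S(t)\}]\big|\le e_N/\rho.$$

All summands are bounded. Chebyshev's inequality gives $\bar\Phi_u-\mu_\Phi=O_p(N^{-1/2})$. For the labeled weighted mean $\bar G$, it gives

$$\bar G-\mu=\frac1{n\rho}\sum_{i\le n}\hat w_i(G_i-\mu)+o_p(n^{-1/2}),\qquad \frac{n\sum_{i\le n}\hat w_i^2(G_i-\bar G)^{\otimes2}}{(\sum_{i\le n}\hat w_i)^2}=\Gamma+o_p(1).$$

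Let $\gamma_0$ minimize $(1,-\gamma^{\mathsf T})\Gamma(1,-\gamma^{\mathsf T})^{\mathsf T}$, with minimum $\sigma^2$. By C3, $\gamma_0$ is bounded and $\sigma^2$ is bounded away from zero. Also $\hat\gamma-\gamma_0=o_p(1)$ and $\hat\sigma^2(\hat\gamma)-\sigma^2=o_p(1)$. Hence

$$\sqrt n\{\widehat S(t)-S(t)\}=\frac1{\sqrt n\,\rho}\sum_{i\le n}\hat w_i(1,-\gamma_0^{\mathsf T})(G_i-\mu)+o_p(1).$$

The Lindeberg theorem gives the normal limit. Finally, $\hat w^2\le\hat w$ implies

$$\Gamma_{11}\le\mu_Y(1-\mu_Y)/\rho\to S(t)\{1-S(t)\}/c,$$

which proves the variance bound.

(b) In this part $Q$ denotes laws of $O^*$. Let $Q_N$ be the empirical law of the first $N/2$ unlabeled observations. Choose $(\hat P,\hat\pi)$ measurably to minimize $h(Q_{\hat P,\hat\pi},Q_N)$ over all $\hat P\ll P_0$ and all grid mechanisms that satisfy A2 and have coverage at least $c$. This set is compact and contains the truth. The triangle inequality gives

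$$h(Q_{\hat P,\hat\pi},Q_{P,\pi})\le2h(Q_N,Q_{P,\pi}).$$

The weight $\hat w$ lies in $[0,1]$ and has conditional mean $c$ under $\hat\pi$. Therefore

$$e_N\le\tfrac12\sum_{i\le j}E_P|\hat\pi_{ij}-\pi_{ij}|=\|Q_{P,\hat\pi}-Q_{P,\pi}\|_{\rm TV}\le h(Q_{P,\hat\pi},Q_{P,\pi}).$$

By (10), $e_N^2\le8h^2(Q_N,Q_{P,\pi})$. The squared Hellinger distance is at most the chi-squared divergence, whose expectation is at most $2d/N$. ∎

### A.6 Proof of Theorem 2.6

For the upper bound, apply Theorem 2.1 with $H=c\delta_t$. Reporting $Y$ when $A=t$, and an erasure otherwise, reproduces exactly the experiment that defines $r_n(c)$, with $\theta=S(t)$. Averaging an estimator over the auxiliary randomization does not increase its risk.

For the lower bound, fix small $\epsilon,\eta>0$. Under $P_\theta$, let $R^*$ have its $P_0$-law conditioned on $K_t\le c+\epsilon$. Independently, let $T$ be uniform on $(t,t+\eta)$ with probability $\theta$, and uniform on $(t-\eta,t)$ otherwise. Then $P_\theta\ll P_0$ and $S(t)=\theta$.

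The pair $(R^*,W)$ is independent of $T$, and its law is free of $\theta$ and $\eta$. In particular, the unlabeled data can be simulated without knowing $\theta$. Put $c_\epsilon=\Pr(t\in W)\in[c,c+\epsilon]$.

Given a Bernoulli$(\theta)$ variable that is erased with probability $1-c_\epsilon$, simulate a labeled patient as follows.

- If the value $y$ is seen, draw $(R^*,W)$ given $t\in W$, and draw $T$ given $Y=y$.
- If it is erased, draw $(R^*,W)$ given $t\notin W$. Report $T$ as "before" if $t<L$ and as "after" if $t>U$.

The result is within $b_\eta=\Pr\{0<\operatorname{dist}(t,W)<\eta\}$ of $Q_{P_\theta,\pi}$ in total variation, uniformly in $\theta$. Replacing $c_\epsilon$ by $c$ in the input adds at most $\epsilon$.

Estimators may be restricted to $[0,1]$, so the loss is at most one. The minimax risk is therefore at least $r_n(c)-n(\epsilon+b_\eta)$. Let $\eta\downarrow0$ and then $\epsilon\downarrow0$. ∎
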